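# A Convergence Threshold for Dynamic Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a path dynamic benchmark, annotators collect the errors of the latest model, and the next model is trained on a mixture of the data collected so far. Shirali, Abebe, and Hardt constructed learning problems on which this process stalls. We determine, for every realizable learning problem, whether a stall can be avoided, up to a factor of five in the error $\epsilon$ of the model builders. The answer depends on one number $\sigma^*$, which measures how closely the error sets of the available models can resemble a sunflower. If $\epsilon>\sigma^*$, no choice of mixture weights guarantees convergence, even an adaptive one. If $\epsilon<\sigma^*/5$, a single fixed schedule reduces the risk of the majority vote to $\exp(-T^{1-5\epsilon/\sigma^*-o(1)})$ in $T$ rounds. This schedule weights each past round in inverse proportion to its age. It follows that distribution-free convergence is possible exactly for classes of finite star number, and that homogeneous linear classifiers on isotropic log-concave data converge at a dimension-free rate. The schedule matters. On Gaussian data, uniform mixing, sliding windows, and every other power law can stall for every $\epsilon>0$, and no age-based schedule improves on the exponent $1-\Theta(\epsilon)$.

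## 1 Introduction

Dynamic benchmarks alternate between training a model and collecting examples that fool it (Nie et al., 2020; Kiela et al., 2021). Rounds are expensive, so an organizer would like to know in advance whether further rounds will keep producing better models. Experiments have reached about twenty rounds (Wallace et al., 2022), and the long-run value of the method has been questioned (Bowman and Dahl, 2021).

Shirali, Abebe, and Hardt (2023) gave the problem a mathematical form. They call the design used in practice a *path* benchmark, and they assume that model builders achieve error $\epsilon$ on any distribution they are given. Three rounds then yield risk $O(\epsilon^2)$, and on some problems no number of rounds guarantees more. In their counterexample the error sets form a sunflower. All models share a small set of mistakes, and each has a larger private set that occupies the annotators. Their Appendix B.2 puts forward the hypothesis, supported by simulations, that runs fail to the extent that they resemble this construction.

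A counterexample does not tell an organizer whether their own problem is affected. It also leaves open whether there are other causes of failure, and whether a better mixing rule would remove them.

### 1.1 Our contributions

We keep the path design and the fixed error level $\epsilon$, and ask:

> **Question 1:** *On which learning problems can a path benchmark drive the risk to zero?*

We associate with each problem a threshold $\sigma^*$, defined from the error sets of its models without reference to any dynamics. If $\epsilon>\sigma^*$, the class contains an approximate sunflower, and builders can use it to defeat every path benchmark. Our main result is the converse (Theorem 3.4). If $\epsilon<\sigma^*/5$, then giving the data of round $s$ weight proportional to $1/(t-s)$ in round $t$ guarantees risk
$$\exp\big(-T^{\,1-5\epsilon/\sigma^*-o(1)}\big)$$
after $T$ rounds. We call this the *harmonic* schedule. It does not depend on the class, the distribution, $\epsilon$, or $T$. Thus, up to a factor of five in $\epsilon$, one schedule converges whenever any schedule does, and sunflowers are the only unavoidable obstruction.

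The threshold can be estimated for concrete classes (Section 4). Its worst-case value over distributions and targets is inversely proportional to the star number. For homogeneous linear classifiers on Gaussian data it is at least $1-1/\sqrt2$ in every dimension, so builders with $5\%$ error suffice for convergence to zero risk.

> **Question 2:** *Would a conventional mixing schedule do as well?*

It would not (Section 5). Uniform mixing has a second failure mode, in which the models oscillate around the target. This can happen for every $\epsilon>0$ on the Gaussian problem just described. The same holds for sliding windows, exponential forgetting, and weights $(t-s)^{-\beta}$ with any $\beta\ne1$. We also show that no age-based schedule guarantees risk below $\exp(-O_\epsilon(T^{1-\epsilon/3}))$ on this problem.

### 1.2 Related works

The model and the sunflower construction are due to Shirali et al. (2023). The negative half of our characterization extends their argument. We are not aware of an earlier converse.

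Other positive results use more control than a path benchmark provides. Boosting (Schapire, 1990) filters the data using several models at once. The hierarchical design of Shirali et al. shows ensembles to the annotators. Głuch and Urbanke (2021) reach risk $\alpha$ with $\operatorname{polylog}(1/\alpha)$ random counterexamples, by deploying modified ensembles and demanding more accuracy from the base learner as $\alpha$ decreases. In learning from random counterexamples (Angluin and Dohrn, 2017; Braverman et al., 2026), the algorithm designer chooses each hypothesis. Our organizer chooses only mixture weights. The star number comes from active learning (Hanneke and Yang, 2015). Replay schedules inspired by forgetting curves have been used in continual learning (Feng et al., 2026).

Our proofs borrow several ideas. Spreading weight evenly over logarithmic time scales appears in depth-robust graphs (Erdős et al., 1975; Alwen et al., 2017) and in adversarial prediction (Drucker, 2013). Our main lemma averages a second moment over directions, as in Kaufman's (1968) proof of Marstrand's projection theorem. The rate lower bound adapts Valiant's (1977) depth-reduction argument.

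## 2 Problem formulation

A *problem* consists of an underlying distribution $\mathcal D$ and an initial distribution $\mathcal D_0$ on a domain $\mathcal X$, a class $\mathcal H$ of classifiers, and a true classifier $f\in\mathcal H$. The label set is arbitrary. The class contains every model that the builders might return, so unrestricted builders correspond to the class of all classifiers. The error set of $h$ is $E_h=\{x:h(x)\ne f(x)\}$, assumed measurable, and $R_{\mathcal P}(h)=\mathcal P(E_h)$. We assume that some $h\in\mathcal H$ has $R_{\mathcal D}(h)>0$.

> *Path benchmark.* In round $t=0,1,\dots$:
> 1. The builders return any $h_t\in\mathcal H$ with $R_{\mathcal D_t}(h_t)\le\epsilon$.
> 2. The annotators return $\overline{\mathcal D}_t=\mathcal D|_{E_{h_t}}$.
> 3. The organizer chooses a mixture $\mathcal D_{t+1}$ of $\mathcal D_0,\overline{\mathcal D}_0,\dots,\overline{\mathcal D}_t$.

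Here $0<\epsilon<1$. The organizer's rule may depend on the problem and on the entire history. An *$\epsilon$-run* is any sequence of models consistent with these steps. If $R_{\mathcal D}(h_t)=0$, the benchmark halts with a perfect model. We therefore consider only runs that have not halted.

The output after $T$ rounds is a weighted majority vote of $h_0,\dots,h_{T-1}$. It predicts a label of largest total weight, with a fixed rule for ties. A benchmark *converges* if the risk of its output under $\mathcal D$ tends to zero along every infinite $\epsilon$-run. Our upper bounds use the equally weighted vote, written $\operatorname{maj}_T$. Our lower bounds allow arbitrary weights.

**Notation.** Probabilities and risks without a subscript refer to $\mathcal D$. Within a run, $E_t=E_{h_t}$ and $R_t=R(h_t)$. We identify a set of rounds with the list of its models. We write $H_n=\sum_{a=1}^n1/a$.

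## 3 The convergence threshold

We first define an approximate sunflower whose error sets may have very different sizes.

**Definition 3.1.** For models of positive risk, let
$$S(g,h)=\frac{\Pr(E_g\cap E_h)}{\min\{R(g),R(h)\}},\qquad \operatorname{ov}(g_1,\dots,g_m)=\frac1{m^2}\sum_{i,j=1}^mS(g_i,g_j).$$
A nonempty list of such models in $\mathcal H$, with repetitions allowed, is *$\sigma$-scattered* if its overlap $\operatorname{ov}$ is at most $\sigma$ and $R_{\mathcal D_0}(g_i)\le\sigma$ for all $i$. It is a *$\sigma$-sunflower* if, in addition, its *core* $\bigcap_iE_{g_i}$ has positive probability. The *threshold* of the problem is
$$\sigma^*=\inf\{\sigma:\text{a $\sigma$-sunflower exists}\}\in[0,1].$$

Builders never need to leave a scattered list. The proof uses the first-order argument of Motzkin and Straus (1965).

**Lemma 3.2.** *If $g_1,\dots,g_m$ is $\epsilon$-scattered, then every path benchmark has an infinite $\epsilon$-run that uses only these models.*

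*Proof.* Let $\mu$ minimize $\sum_{i,j}\mu_i\mu_jS(g_i,g_j)$ over the probability simplex. The minimum $v$ is at most $\epsilon$. Since $S$ is symmetric, first-order optimality gives $\sum_j\mu_jS(g_i,g_j)=v$ for every $i$ in the support of $\mu$. For such $i$,
$$\sum_j\mu_j\Pr(E_{g_j}\mid E_{g_i})\le\epsilon,\qquad\text{and also}\qquad\sum_j\mu_jR_{\mathcal D_0}(g_j)\le\epsilon.$$
If all earlier models came from the support, linearity gives $\sum_j\mu_jR_{\mathcal D_t}(g_j)\le\epsilon$. So some model in the support is admissible in round $t$. ∎

For the converse we use the following schedule.

> *Harmonic benchmark.* For $t\ge1$,
> $$\mathcal D_t=\frac15\,\mathcal D_0+\frac4{5H_t}\sum_{s<t}\frac{\overline{\mathcal D}_s}{t-s}.$$

In any $\epsilon$-run of this benchmark, every round $t<T$ satisfies
$$R_{\mathcal D_0}(h_t)\le5\epsilon,\qquad\sum_{s<t}\frac{\Pr(E_t\mid E_s)}{t-s}\le\frac54\,\epsilon H_T.\tag{1}$$

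The difficulty is that $\Pr(E_t\mid E_s)$ controls $S(h_s,h_t)$ only when the later error set is at least about as large as the earlier one. Builders can satisfy the constraints by shrinking their errors for a while and then jumping back to a large error. The next lemma shows that, under harmonic weights, they cannot keep this up without producing a scattered list.

**Lemma 3.3.** *Let $h_0,\dots,h_{T-1}$ be an $\epsilon$-run of the harmonic benchmark, and let $0<\delta\le1$ and $L\ge0$. Let $A$ be a nonempty set of rounds with $R_t\ge e^{-L}$ for all $t\in A$. Then some nonempty $C\subseteq A$ satisfies*
$$\operatorname{ov}(C)\le\epsilon\,\frac T{|A|}\,\Gamma,\qquad\text{where}\quad\Gamma=\frac{1+\frac52e^\delta H_T}{\ln\!\big(1+\frac{\delta\epsilon T}{L+1}\big)}.$$

To see the idea, plot round $t$ at the point $(t,\ln R_t)$. Within a thin strip of positive slope the risks are nearly nondecreasing, so (1) controls the overlaps. For each slope, the Cauchy–Schwarz inequality shows that many pairs of rounds share a strip. Integrating over slopes counts the pair $s<t$ with weight at most $1/(t-s)$, which is the weight in (1). This proof and all remaining proofs are in Appendix A.

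Applying the lemma to the rounds that misclassify a common point gives our main theorem.

**Theorem 3.4.** *The following hold for every problem.*

*(a) If $\epsilon>\sigma^*$, there is $c>0$ such that every path benchmark has an infinite $\epsilon$-run on which every weighted majority vote has risk at least $c$.*

*(b) If $\epsilon<\sigma^*/5$ and $0<\gamma<1-5\epsilon/\sigma^*$, then every $\epsilon$-run of the harmonic benchmark satisfies*
$$R(\operatorname{maj}_T)\le\exp(-T^\gamma)\qquad\text{for all }T\ge T_0,$$
*where $T_0$ depends only on $\epsilon$, $\gamma$, and $\sigma^*$.*

*(c) If $\epsilon\le\sigma^*/60$, then every such run satisfies $R(\operatorname{maj}_T)\le11\exp(-\sigma^*\sqrt T/240)$ for all $T\ge1$.*

The upper bounds depend on the problem only through $\sigma^*$. They require no bound on the VC dimension and no similarity between $\mathcal D_0$ and $\mathcal D$.

### 3.1 Above the threshold

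When convergence is impossible, we can still compare the harmonic schedule with the best possible one. For individual models, define
$$\alpha^*(\sigma)=\sup\Big\{\min_iR(g_i):\ g_1,\dots,g_m\text{ is }\sigma\text{-scattered}\Big\},$$
with $\sup\emptyset=0$. By Lemma 3.2, no path benchmark can guarantee even one model of risk at most $\alpha$ when $\alpha<\alpha^*(\epsilon)$.

**Theorem 3.5.** *Consider an $\epsilon$-run of the harmonic benchmark on any problem.*

*(a) Let $0<\rho\le1/2$, $0<\gamma<1$, and $\sigma>5\epsilon/(2\rho(1-\gamma))$. For $T\ge T_0(\epsilon,\rho,\gamma,\sigma)$, fewer than $\rho T$ of the first $T$ models have risk above $\max\{\alpha^*(\sigma),\exp(-T^\gamma)\}$.*

*(b) Suppose $\alpha=R(\operatorname{maj}_T)>11\exp(-\epsilon\sqrt T/4)$. Then some list of $m=\lceil1/\epsilon\rceil$ models from the run is a $600\epsilon$-sunflower whose core has probability at least $24^{-m-3}\alpha$.*

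Part (a) says that most models reach the lowest risk that any organizer could guarantee with builders whose error is a constant factor larger. Part (b) proves a form of the hypothesis of Shirali et al. for the harmonic schedule. Every stalled run contains an approximate sunflower, with a lower bound on the core that does not deteriorate with the length of the run.

## 4 Thresholds of specific classes

The *star number* $\mathfrak s$ of $\mathcal H$ is the supremum of the integers $n$ for which there are points $x_1,\dots,x_n$ and models $g_0,\dots,g_n\in\mathcal H$ such that, for $1\le i,j\le n$, we have $g_i(x_j)\ne g_0(x_j)$ exactly when $i=j$.

**Theorem 4.1.** *If $\mathfrak s<\infty$, then $\sigma^*\ge1/(2\mathfrak s)$ for all $f$, $\mathcal D$, and $\mathcal D_0$. Conversely, for every integer $2\le n\le\mathfrak s$ and every $\epsilon>1/(n-1)$, there are $f\in\mathcal H$ and $\mathcal D=\mathcal D_0$ with $\sigma^*<\epsilon$.*

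Thus a class admits distribution-free convergence at some fixed $\epsilon>0$ if and only if its star number is finite, and the tolerable error is then $\Theta(1/\mathfrak s)$. Many classes have infinite star number, but their threshold can still be large on natural distributions.

**Theorem 4.2.** *Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and let $f$ be a homogeneous halfspace.*

*(a) If $\mathcal H$ consists of the homogeneous halfspaces and $\mathcal D$ is standard Gaussian, then $\sigma^*\ge1-1/\sqrt2$.*

*(b) For the same class and any isotropic log-concave $\mathcal D$, the threshold is at least a positive universal constant.*

*(c) If $\mathcal H$ consists of the intersections of two affine halfspaces and $\mathcal D=\mathcal D_0$ is standard Gaussian, then $\sigma^*=0$.*

In case (a), for every $\epsilon<1/18$, the harmonic benchmark eventually has risk at most $\exp(-T^{1-18\epsilon})$, uniformly in $d$. Case (c) has the same data and the same target. Giving the builders one spare halfspace rules out a convergence guarantee for every $\epsilon>0$.

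## 5 Other mixing schedules

Call a schedule *age-based* if, for $t\ge1$,
$$\mathcal D_t=\omega_t\mathcal D_0+\frac{1-\omega_t}{\Phi(t)}\sum_{s<t}\varphi(t-s)\,\overline{\mathcal D}_s,\qquad\Phi(y)=\sum_{1\le a\le y}\varphi(a).$$
Here $\varphi\ge0$, $\varphi(1)>0$, and the $\omega_t\in[0,1]$ are arbitrary. Uniform mixing has $\varphi\equiv1$. Sliding windows of fixed length and exponential forgetting have summable $\varphi$.

**Theorem 5.1.** *Consider the problem of Theorem 4.2(a) with $\mathcal D_0=\mathcal D$, and any $0<\epsilon<1$.*

*(a) Suppose $\varphi$ is summable, or $\varphi(a)=a^{-\beta}$ with $\beta<1$. Then there are $c>0$ and an infinite $\epsilon$-run on which every weighted majority vote has risk at least $c$.*

*(b) Every age-based schedule has an infinite $\epsilon$-run on which, for every $T\ge1$, every weighted majority vote of the first $T$ models has risk at least $(\epsilon/2)^{18T^{1-\epsilon/3}}$.*

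Power laws with $\beta>1$ are summable, so $\beta=1$ is the only exponent that can converge on this problem. For small $\epsilon$, part (b) and Theorem 3.4 identify the best rate of an age-based schedule as $\exp(-T^{1-\Theta(\epsilon)})$.

The stalled runs in part (a) contain no $\sigma$-sunflower for any $\sigma<1$. Their error sets form two disjoint nested families, and the builders alternate between them. This failure is therefore different from the one found by Shirali et al., and it is caused by the schedule.

## 6 Discussion

Our results separate two reasons why a path benchmark stalls. Oscillation can be removed by changing the mixture weights. An approximate sunflower cannot be removed by any reweighting, so the organizer must restrict the models, obtain more accurate builders, or leave the path design. Up to a factor of five in $\epsilon$, the absence of such sunflowers is sufficient for convergence.

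We have not closed that factor, and we do not know whether any fixed schedule has exactly the tolerance of the best adaptive one. Our guarantees concern realizable problems and worst-case builders, and the constants are too large to predict what happens in twenty rounds. Theorem 4.2(c) also suggests that the threshold of a large architecture will be very small. For such architectures the relevant class $\mathcal H$ is the set of models that training can actually produce, and estimating its threshold is a natural next step.

## A Additional statements and proofs

### A.1 Packing nearly monotone subsequences

**Lemma A.1.** *Let $A\subseteq\{0,\dots,T-1\}$, let $\ell_t\in[0,L]$ for $t\in A$, and let $\delta,\epsilon\in(0,1]$. Put $\Lambda=\ln(1+\delta\epsilon T/(L+1))$. There are weights $\nu(C)\ge0$ on the nonempty subsets of $A$ with the following properties.*

1. *If $\nu(C)>0$ and $s<t$ belong to $C$, then $\ell_t<\ell_s+\delta$.*
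2. *For all $t\in A$, $\sum_{C\ni t}\nu(C)=\epsilon$. For all $s<t$ in $A$, $\sum_{C\ni s,t}\nu(C)\le1/(t-s)$.*
3. *For all $A'\subseteq A$, $\sum_C\nu(C)\,|C\cap A'|^2\ge\Lambda|A'|^2/T$.*

*Proof.* Let $\lambda_0=1/(\delta\epsilon)$. For $u\in\mathbb R$ and $\lambda\ge\lambda_0$, define the strip
$$C(u,\lambda)=\{t\in A:\ u\le t+\lambda\ell_t<u+\lambda\delta\}.$$
Let $\nu(C)$ be the mass of $\{(u,\lambda):C(u,\lambda)=C\}$ under the measure $\delta^{-2}\lambda^{-3}\,du\,d\lambda$.

If $s<t$ share a strip, then $(t-s)+\lambda(\ell_t-\ell_s)<\lambda\delta$. This gives property 1.

For fixed $\lambda$, round $t$ lies in the strip for an interval of $u$ of length $\lambda\delta$. Hence
$$\sum_{C\ni t}\nu(C)=\frac1\delta\int_{\lambda_0}^\infty\frac{d\lambda}{\lambda^2}=\epsilon.$$
In particular, all weights are finite. For $s<t$, put $a=t-s$ and $\Delta=\ell_t-\ell_s$. The two intervals intersect in length $(\lambda\delta-|a+\lambda\Delta|)_+$. Substituting $y=a/\lambda$ gives
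$$\sum_{C\ni s,t}\nu(C)=\frac1{\delta^2}\int_{\lambda_0}^\infty\Big(\delta-\Big|\frac a\lambda+\Delta\Big|\Big)_+\frac{d\lambda}{\lambda^2}\le\frac1{a\delta^2}\int_{\mathbb R}(\delta-|y+\Delta|)_+\,dy=\frac1a.$$
This proves property 2.

For fixed $\lambda$, the strip is empty unless $u$ lies in $(-\lambda\delta,\,T+\lambda L]$, an interval of length at most $T+\lambda(L+1)$. Also $\int|C(u,\lambda)\cap A'|\,du=\lambda\delta|A'|$. By Cauchy–Schwarz,
$$\int|C(u,\lambda)\cap A'|^2\,du\ge\frac{\lambda^2\delta^2|A'|^2}{T+\lambda(L+1)}.$$
Integrating over $\lambda$ gives property 3:
$$\sum_C\nu(C)|C\cap A'|^2\ge|A'|^2\int_{\lambda_0}^\infty\frac{d\lambda}{\lambda\,(T+\lambda(L+1))}=\frac{|A'|^2}T\Lambda.\qquad∎$$

### A.2 Proof of Lemma 3.3

Apply Lemma A.1 with $\ell_t=\ln(1/R_t)$. If $\nu(C)>0$ and $s<t$ belong to $C$, property 1 gives $\min\{R_s,R_t\}\ge e^{-\delta}R_s$. Therefore $S(h_s,h_t)\le e^\delta\Pr(E_t\mid E_s)$. Separating the diagonal terms, and using property 2 and then (1),
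$$\sum_C\nu(C)|C|^2\operatorname{ov}(C)\le\epsilon|A|+2e^\delta\sum_{t\in A}\sum_{s<t}\frac{\Pr(E_t\mid E_s)}{t-s}\le\epsilon|A|\Big(1+\frac52e^\delta H_T\Big).\tag{2}$$
Property 3 gives $\sum_C\nu(C)|C|^2\ge\Lambda|A|^2/T$. Some $C$ has overlap at most the ratio of these two sums, which is at most $\epsilon T\Gamma/|A|$. ∎

### A.3 Proof of Theorem 3.4

**Part (a).** Since $\epsilon>\sigma^*$, an $\epsilon$-sunflower exists. In the run given by Lemma 3.2, every model is wrong throughout its core, and so is every weighted vote. Take $c$ to be the probability of the core.

**A common step for (b) and (c).** Let $K$ be the error set of $\operatorname{maj}_T$, and suppose $\alpha=\Pr(K)>0$. At every point of $K$, at least $T/2$ models are wrong. For $0<\delta<1/2$, define
$$B=\{t<T:R_t\ge\delta\alpha\},\qquad B_x=\{t\in B:x\in E_t\}.$$
Each round outside $B$ has $\Pr(E_t\mid K)<\delta$. Hence
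$$\mathbb E_{x\sim\mathcal D|_K}|B_x|\ge(1/2-\delta)T.\tag{3}$$
The set $B_x$ takes finitely many values. So some value $A$ has positive probability and satisfies $|A|\ge(1/2-\delta)T$. Every nonempty subset of $A$ has a core of positive probability. Lemma 3.3 and the first inequality in (1) now give
$$\sigma^*\le\max\Big\{5\epsilon,\ \frac{\epsilon\,\Gamma}{1/2-\delta}\Big\},\tag{4}$$
where $\Gamma$ is evaluated at any $L\ge\ln(1/(\delta\alpha))$.

**Part (b).** Suppose $\alpha>\exp(-T^\gamma)$. For large $T$, take $\delta=1/\ln T$ and $L=T^\gamma+\ln\ln T$. Then
$$\Gamma=\frac{(5/2+o(1))\ln T}{(1-\gamma+o(1))\ln T}\longrightarrow\frac5{2(1-\gamma)},\tag{5}$$
at a rate that depends only on $\epsilon$ and $\gamma$. The right side of (4) tends to $5\epsilon/(1-\gamma)$, which is less than $\sigma^*$. This is a contradiction for $T\ge T_0(\epsilon,\gamma,\sigma^*)$.

**Part (c).** A run remains valid when $\epsilon$ is increased, so we may take $\epsilon=\sigma^*/60$. Suppose $\alpha>11\exp(-\epsilon\sqrt T/4)$. Take $\delta=1/4$ and $L=\ln(4/\alpha)$. Since $4e<11$, we have $L+1\le\epsilon\sqrt T/4$. Using $(1+\sqrt T)^3\ge eT\ge e^{H_T}$ and $H_T\ge1$, we obtain
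$$\Lambda\ge\ln(1+\sqrt T)\ge\frac{H_T}3,\qquad1+\frac52e^{1/4}H_T\le\frac{17}4H_T.\tag{6}$$
Thus $\Gamma\le51/4$, and (4) gives $\sigma^*\le51\epsilon$, a contradiction. ∎

### A.4 Proof of Theorem 3.5

**Part (a).** Let $A$ be the set of rounds $t<T$ whose risk exceeds the stated bound, and suppose $|A|\ge\rho T$. Apply Lemma 3.3 with the parameters of (5). For large $T$ it gives a nonempty $C\subseteq A$ with $\operatorname{ov}(C)\le\epsilon\Gamma/\rho\le\sigma$. Since $\sigma>5\epsilon$, (1) shows that $C$ is $\sigma$-scattered. All of its models have risk above $\alpha^*(\sigma)$, a contradiction.

**Part (b).** Define $K$, $B$, and $B_x$ as in Section A.3, with $\delta=1/4$ and $L=\ln(4/\alpha)$. The assumption on $\alpha$ gives (6). Let $\nu$ be the weights of Lemma A.1 for the set $B$ and $\ell_t=\ln(1/R_t)$, and let $x\sim\mathcal D|_K$. We have three estimates:
$$\begin{aligned}
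M:=\sum_C\nu(C)|C|^2&\le3TH_T&&\text{by property 2},\\
\sum_C\nu(C)|C|^2\operatorname{ov}(C)&\le5\epsilon TH_T&&\text{by (2) and (6)},\\
\mathbb E_x\sum_C\nu(C)|C\cap B_x|^2&\ge TH_T/48&&\text{by property 3, (3), (6), and Jensen's inequality}.
\end{aligned}$$

Draw $C$ with probability $\nu(C)|C|^2/M$, independently of $x$. Put $p=|C\cap B_x|/|C|$, and set $\operatorname{ov}(\emptyset)=0$. Since $p^2\operatorname{ov}(C\cap B_x)\le\operatorname{ov}(C)$, the estimates give
$$\mathbb E\,p^2\ge\frac1{144},\qquad\mathbb E\big[p^2\operatorname{ov}(C\cap B_x)\big]\le240\,\epsilon\,\mathbb E\,p^2.$$
The event $\operatorname{ov}(C\cap B_x)>480\epsilon$ contributes at most half of $\mathbb E\,p^2$. The event $p<1/24$ contributes at most a quarter. So with probability at least $\frac14\mathbb E\,p^2\ge24^{-2}$, neither event occurs.

Now draw $m$ rounds independently and uniformly from $C$. Given a pair $(C,x)$ for which neither event occurs, all $m$ rounds lie in $B_x$ with probability at least $24^{-m}$. Conditionally on this, they are independent and uniform in $C\cap B_x$, so their expected overlap is at most $1/m+480\epsilon\le481\epsilon$. By Markov's inequality, their overlap is at most $600\epsilon$ with conditional probability greater than $1/24$.

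Altogether, with probability at least $24^{-m-3}$, the list has overlap at most $600\epsilon$ and its core contains $x$. The list is independent of $x$. Hence some fixed list of overlap at most $600\epsilon$ has a core of probability at least $24^{-m-3}\alpha$. The condition on $\mathcal D_0$ follows from (1). ∎

### A.5 Proof of Theorem 4.1

Let $g_1,\dots,g_m$ have positive risk, and draw $x_i\sim\mathcal D|_{E_{g_i}}$. Form a graph on $\{1,\dots,m\}$ by joining $i\ne j$ if $x_i\in E_{g_j}$ or $x_j\in E_{g_i}$. The points and models of an independent set satisfy the definition of the star number with $g_0=f$. So independent sets have size at most $\mathfrak s$.

By Turán's theorem, a graph with $m$ vertices and $k$ edges has an independent set of size at least $m^2/(m+2k)$. The edge $ij$ is present with probability at most $2S(g_i,g_j)$. Therefore
$$\frac{m^2}{\mathfrak s}\le m+2\,\mathbb E\,k\le m+2\sum_{i\ne j}S(g_i,g_j)\le2m^2\operatorname{ov}(g_1,\dots,g_m),$$
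which gives $\sigma^*\ge1/(2\mathfrak s)$.

For the converse, take $x_1,\dots,x_n$ and $g_0,\dots,g_n$ from the definition, and set $f=g_1$. Put mass $\kappa>0$ on $x_1$ and spread the rest evenly over $x_2,\dots,x_n$. On these points, each $g_i$ with $i\ge2$ errs exactly on $\{x_1,x_i\}$. The list $g_2,\dots,g_n$ has a core of mass $\kappa$. Its overlap and each of its risks tend to $1/(n-1)$ as $\kappa\to0$. So $\sigma^*<\epsilon$ for small $\kappa$. ∎

### A.6 Proof of Theorem 4.2

Let $w$ be the unit normal of $f$. We ignore null sets.

**Part (a).** Write the unit normal of an imperfect model as $w\cos\theta+u\sin\theta$, where $u\perp w$ is a unit vector and $0<\theta\le\pi$. Its risk is $\theta/\pi$. For fixed $u$, its error set is a double wedge that grows with $\theta$.

Let $g$ and $h$ have directions $u$ and $v$, and put $c=\|u-v\|/2\in[0,1]$. We claim that $S(g,h)\ge1-c$. Reducing the larger angle to the smaller one keeps the denominator of $S$ fixed and cannot increase the numerator. So assume both angles equal $\theta$.

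Let $\psi$ be the angle between the two normals. The symmetric difference of the error sets has probability $\psi/\pi$, so $S(g,h)=1-\psi/(2\theta)$. The chord between the normals has length $\|u-v\|\sin\theta$. By concavity of the sine on $[0,\pi]$,
$$\sin(\psi/2)=c\sin\theta\le\sin(c\theta).$$
If $c\theta\le\pi/2$, this gives $\psi/2\le c\theta$. Otherwise the same inequality holds because $\psi\le\pi$. The claim follows.

For any unit vectors $u_1,\dots,u_m$,
$$\frac1{m^2}\sum_{i,j}\|u_i-u_j\|^2=2-2\Big\|\frac1m\sum_iu_i\Big\|^2\le2.$$
So the average of $\|u_i-u_j\|$ is at most $\sqrt2$, and every list has overlap at least $1-1/\sqrt2$.

**Part (b).** We use two known facts (Lovász and Vempala, 2007; Klivans et al., 2009). Orthogonal projections of isotropic log-concave distributions are isotropic and log-concave. There are universal constants $c_1,c_2>0$ such that every isotropic log-concave density $p$ in dimension at most three satisfies
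$$c_1\mathbf 1\{\|z\|\le c_1\}\le p(z)\le c_2e^{-\|z\|/c_2}.$$
Integrating in polar coordinates shows that the probability of any cone in these dimensions is within universal factors of its Gaussian probability.

The sets $E_g$, $E_h$, and $E_g\cap E_h$ are cones that depend only on the projection onto the span of three normals. Hence $S(g,h)$ is at least a universal constant times its Gaussian value. Part (a) completes the proof.

**Part (c).** Fix $m$, and choose distinct unit vectors $u_1,\dots,u_m$ with $\langle u_i,w\rangle>0$. Let $Q$ be the standard Gaussian tail function. For $b>0$, let $g_i$ predict the positive label when $\langle w,x\rangle\ge Q(b)^2$ and $\langle u_i,x\rangle\le b$. Then
$$E_{g_i}=\{0<\langle w,x\rangle<Q(b)^2\}\ \cup\ \{\langle w,x\rangle>0,\ \langle u_i,x\rangle>b\}.$$
The first set is common to all the models, and its probability is positive and at most $Q(b)^2$. The second has probability between $Q(b)/2$ and $Q(b)$. For $i\ne j$ we have $0<\|u_i+u_j\|<2$, so as $b\to\infty$,
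$$S(g_i,g_j)\le\frac{Q(b)^2+Q\big(2b/\|u_i+u_j\|\big)}{Q(b)/2}\longrightarrow0.$$
The overlap tends to $1/m$ and the risks tend to zero. Thus $\sigma^*\le1/m$ for every $m$. ∎

### A.7 Proof of Theorem 5.1

Put $q=\epsilon/2$, and fix a unit vector $u\perp w$. For a *side* $\zeta\in\{-1,1\}$ and an integer *level* $n\ge1$, consider the model with normal
$$w\cos(\pi q^n)+\zeta u\sin(\pi q^n).$$
Its risk is $q^n$. Error sets on the same side are nested, and error sets on opposite sides are disjoint.

We specify a run by its sides $\zeta_t$ and levels $n_t$. Say that $s<t$ *conflicts* with $t$ if $\zeta_s=\zeta_t$ and $n_s\ge n_t$. If there is no conflict, then $\Pr(E_t\mid E_s)\le q$. Also $R_{\mathcal D_0}(h_t)\le q$. So the sequence is an $\epsilon$-run provided that, for every $t\ge1$,
$$\sum_{s\text{ conflicts with }t}\varphi(t-s)\le q\,\Phi(t).\tag{7}$$

Suppose the first $T$ levels are at most $N$. On the level-$N$ error set of side $\zeta$, exactly the models of side $\zeta$ are wrong. Split each of these two sets by the true label, which gives four pieces of mass $q^N/2$. The positive piece of either side and the negative piece of the other side receive identical predictions from every model. Hence any function of the predictions, including any weighted vote, has risk at least $q^N$. It remains to satisfy (7) with few levels.

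The basic construction is the *$M$-pattern*. It assigns to position $jM+i$, where $0\le i<M$, the side $(-1)^j$ and the level $i+1$. Distinct positions can conflict only if they are more than $M$ apart.

**Part (a), summable $\varphi$.** Choose $M$ with $\sum_{a>M}\varphi(a)\le q\varphi(1)$, and let round $t$ take position $t$ of the $M$-pattern. Then (7) holds, and all levels are at most $M$.

**Part (a), $\varphi(a)=a^{-\beta}$ with $\beta<1$.** For fixed $y\in(0,1]$ we have $\Phi(yt)/\Phi(t)\to y^{1-\beta}$. Choose $\eta\in(0,1)$ and then $M$ so that, with $\xi=(1+\eta)^{-M}$,
$$\eta^{1-\beta}+1-(1-\xi)^{1-\beta}<q.$$
Then there is an integer $t_0\ge1$ such that
$$\Phi(\eta t)+\Phi(t)-\Phi((1-\xi)t)\le q\,\Phi(t)\qquad\text{for all }t\ge t_0.\tag{8}$$
For $t<t_0$, use side $1$ and level $t+1$. For $t\ge t_0$, use position $\lfloor\log_{1+\eta}t\rfloor$ of the $M$-pattern, with $t_0$ added to the level.

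The rounds before $t_0$ take part in no conflicts. If $s$ conflicts with $t$, then their positions are either equal or more than $M$ apart. In the first case $t-s<\eta t$. In the second case $s<\xi t$, so $t-s>(1-\xi)t$. Thus (8) implies (7), and all levels are at most $t_0+M$.

**Part (b).** Let $k=\lceil1/q\rceil$, so that $3\le k\le3/\epsilon$. Give round $0$ level $1$. We treat the ranges of rounds $[r,2r)$ in order, for $r=1,2,4,\dots$.

The $k$ intervals $(r^{i/k},r^{(i+1)/k}]$, for $0\le i<k$, are disjoint subsets of $[1,r]$. So one of them, say $(a,b]$, satisfies
$$\Phi(b)-\Phi(a)\le\Phi(r)/k\le q\,\Phi(t)\qquad\text{for all }t\ge r.$$
Cut $[r,2r)$ into consecutive blocks of length $\lfloor b\rfloor$, the last possibly shorter. Within each block use the $\lceil a\rceil$-pattern, shifted onto the next $\lceil a\rceil$ levels above all those used earlier.

Conflicts occur only within a block, and their ages lie in $(a,b]$. Hence (7) holds. The number of levels used for this range is at most
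$$\Big\lceil\frac r{\lfloor b\rfloor}\Big\rceil\lceil a\rceil\le\frac{3r}b\cdot2a=6r^{1-1/k}.$$
Summing over powers of two $r\le T$, the levels of the first $T$ rounds are at most
$$1+\frac{6\,T^{1-1/k}}{1-2^{-2/3}}\le18\,T^{1-\epsilon/3}.$$
The stated bound on the risk follows. ∎
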